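# The memory cost of Byzantine-resilient distributed learning under constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Filtering methods for Byzantine-resilient learning store a $d$-dimensional vector for each of the $m$ workers. We ask how much of this memory is needed when the Byzantine workers, an $\alpha$-fraction, know the state of the master, as they do whenever the master is deterministic. With $K$ vectors, we obtain optimality gap and constraint violation $\tilde O(1/T+(1/\sqrt m+\alpha+(\alpha^2/K)^{1/4})/\sqrt T)$ after $T$ iterations, for every 2-smooth dual norm. Our main result is that, in the $\ell_1$ geometry, no master with $Kd$ bits improves the last term. One vector per worker is therefore necessary at $\alpha=1/\sqrt m$, up to logarithmic factors. Euclidean space is provably cheaper. For $d\ge m$, a new filter reduces the last term to $(\alpha/K)^{1/2}$, so that $\tilde O(\sqrt m)$ vectors always suffice.**

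## I. Introduction

We study the convex program

$$\underset{w\in\mathcal W}{\text{minimize}}\ \ F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)]\quad\text{subject to}\ \ g_j(w)\le0,\ j=1,\dots,k, \tag{1}$$

where $\mathcal W\subset\mathbb R^d$ and $\mathcal D$ is unknown. In each of $T$ rounds, a master broadcasts a point and $m$ workers return stochastic gradients at that point. Up to $\alpha m$ workers are Byzantine and may return anything. Ding, Wei, Yu, and Jovanović [1] bound both the optimality gap and the constraint violation by

$$\tilde O\big(1/T+1/\sqrt{mT}+\alpha/\sqrt T\big) \tag{2}$$

whenever the dual norm is 2-smooth.

One motivation for this model is that the master cannot store the data. Yet the algorithm of [1] keeps the cumulative gradient of every worker, which takes as much space as $m$ copies of the model. Without faults, a constant number of copies is enough. *How much must the master remember to achieve (2), and does the answer depend on the norm?*

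We let the Byzantine workers read the memory of the master, and we call such a master *transparent*. The guarantee of [1] holds against this adversary. Indeed, every deterministic master is transparent, because its state can be recomputed from past reports.

*Our contribution:* Let $K^\star:=\min\{\alpha m,1/\alpha\}$, so that $K^\star\le\sqrt m$.

1. In the $\ell_1$ geometry, every transparent master with $Kd$ bits has error $\Omega((\alpha^2/K)^{1/4}/\sqrt T)$ for $1\le K\le1/\alpha^2$ and $T\ge m^2/K$ (Theorem 8). Neither its computation nor its encoding is restricted.
2. Filtering groups of workers matches this term, up to logarithmic factors, for every 2-smooth dual norm (Theorem 9). In the $\ell_1$ geometry, the rate (2) thus costs $\tilde\Theta(K^{\star2})$ vectors. The cost peaks at $\alpha=1/\sqrt m$, where the memory used in [1] is optimal.
3. In Euclidean space with $d\ge m$, $\tilde O(K^\star)$ vectors suffice (Theorem 10). The two geometries have the same error bound, but their memory costs can differ by a factor of at least $\tilde\Omega(\sqrt m)$.

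The lower bound comes from an attack in which each Byzantine worker computes how much attention the master has paid to it. The worker lies until this quantity crosses a threshold and is honest afterwards.

*Related work:* The filter in [1] originates with Alistarh, Allen-Zhu, and Li [2]. It was extended to normed spaces in [3] and to nonconvex problems in [4]. All these methods store $md$ numbers. Adversaries with full knowledge of the system are standard [5]. Karimireddy, He, and Jaggi [6] prove that permutation-invariant rules fail, so some history is needed. Their result does not count bits, and their momentum method keeps a vector at each worker. Random projections are used in [7] to reduce communication. Grouping workers is a familiar device [8], and Theorem 9 is a short combination of it with [1], [2].

Hiding a biased coordinate from a learner with limited memory is due to Shamir [9]. His bound imposes no penalty once the learner has $d$ bits, which is where ours starts. We adapt from Acharya et al. [10] the idea of controlling the divergence of a mixture through posterior means. Our stopping rule makes this possible when the hidden variables are rare and have a large effect.

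The Euclidean algorithm uses randomized spectral filtering [11] and a growing subspace, as in online PCA [12]. The small-space robust estimators of [13] receive each sample whole, whereas the history of a worker is spread over all rounds. Online robust mean estimation [14] treats such histories without a memory limit, and it also uses a recursive argument to control changes of weights.

*Paper outline:* Section II gives the model and two algorithms. Section III analyzes the filters and constructs the attack. Section IV proves the main results, and Section V lists what remains open. The appendix contains the proofs of the lemmas.

*Notation:* The dual of $\|\cdot\|$ is $\|\cdot\|_*$. It is 2-smooth with constant $\kappa\ge1$ if $\|x+y\|_*^2+\|x-y\|_*^2\le2\|x\|_*^2+2\kappa^2\|y\|_*^2$. For $\ell_p$ with $p\ge2$, one can take $\kappa=\sqrt{p-1}$ [15]. By the $\ell_1$ geometry we mean $\|\cdot\|_*=\|\cdot\|_p$ with $p=\log d$ and $d\ge8$. The primal norm is then within a factor $e$ of $\ell_1$. The Bregman divergence $D$ is generated by a 1-strongly convex function. Matrices carry the spectral norm, $C$ denotes absolute constants, and $\Lambda:=\log(20mdT/\delta)$ for $\delta\in(0,1)$.

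## II. Assumptions and algorithms

Let $g:=(g_1,\dots,g_k)$. We work under the assumptions of [1].

*Assumption 1 (Basic properties):* The set $\mathcal W$ is compact and convex with diameter $W$. On $\mathcal W$, we have $D\le R^2$ and $\|g\|_2\le G$. The functions $F$ and $g_j$ are convex and smooth with parameters $\beta_F$ and $\beta_{j,g}$, and $g$ is $L_g$-Lipschitz into $\ell_2$. Problem (1) has a solution $w^\star$.

*Assumption 2 (Multipliers):* For some $\lambda^\star\ge0$, we have $F(w)+\langle\lambda^\star,g(w)\rangle\ge F(w^\star)$ on $\mathcal W$.

*Assumption 3 (Workers):* At most $\alpha m$ workers, fixed in advance, are Byzantine, where $\alpha<1/2$ and $\alpha m$ is a positive integer. In round $t=0,\dots,T-1$, each honest worker returns $\nabla f(w_t;z)$ for a fresh sample $z\sim\mathcal D$. This vector has mean $\nabla_t:=\nabla F(w_t)$ and lies within $V$ of it in the dual norm.

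A *transparent master with $S$ bits* enters round $t$ in a state $M_t\in\{0,1\}^S$. It may read all reports of that round, toss fresh coins, and compute without limit, but it retains only $M_{t+1}$. Its output is computed from $M_T$. The Byzantine workers see all states and reports so far, but not future coins or samples. We first count the memory of our algorithms in real numbers and convert it to bits in Corollary 11.

Both algorithms form an estimate $\xi_t$ of $\nabla_t$ and apply the virtual-queue update of [1], [16]. Starting from $q_{j,1}=\max\{0,-g_j(w_0)\}$, it is

$$\begin{aligned}w_{t+1}&=\operatorname*{argmin}_{w\in\mathcal W}\Big\langle\xi_t+\sum_j\big(q_{j,t+1}+g_j(w_t)\big)\nabla g_j(w_t),w\Big\rangle+\eta_tD(w,w_t),\\ q_{j,t+2}&=\max\{-g_j(w_{t+1}),\ q_{j,t+1}+g_j(w_{t+1})\}.\end{aligned} \tag{3}$$

Here $\eta_t=\max\{\eta_{t-1},\iota_t+\varepsilon\sqrt T/R\}$ with $\eta_{-1}=0$, and $\iota_t=L_g^2+\beta_F+(q_{t+1}+g(w_t))^T\beta_g$. The parameter $\varepsilon$ is set in Section IV. The output is $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

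The algorithms share a screening step, which is a variant of the filter in [1], [2]. It acts on $n$ disjoint *units* of $b_0$ workers each. The report $x_t^i$ of unit $i$ is the mean report of its workers. An entry of a list is *$s$-central* if it is within distance $s$ of more than half of the entries. Let $\sigma:=\kappa V\sqrt{2\Lambda/b_0}$.

**Screen**$(P_t,\Omega_t)$, for a linear map $P_t$ and a set of units $\Omega_t$:

1. Replace each report $x_t^i$ that is not $2\sigma$-central by one that is.
2. Set $\xi_t=|\Omega_t|^{-1}\sum_{i\in\Omega_t}x_t^i$.
3. For all $n$ units, update $A_t^i=\sum_{\tau\le t}\langle x_\tau^i,w_\tau-w_0\rangle$ and $B_t^i=\sum_{\tau\le t}P_\tau x_\tau^i$.
4. Flag unit $i$ if $A_t^i$ is not $2\sigma W\sqrt T$-central or $B_t^i$ is not $2\sigma\sqrt T$-central.

---

**Algorithm 1** Grouped primal-dual

**Initialization:** Let $b=\max\{1,\lfloor\min\{m/K,1/(\alpha\sqrt K)\}\rfloor\}$. Form $\lfloor m/b\rfloor$ blocks of $b$ consecutive workers, and draw $K$ blocks without replacement. These are the units, and $\Omega_0$ contains all of them.

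**Round $t$:** Run Screen$(I,\Omega_t)$ and (3). Remove the flagged units from $\Omega_t$ to obtain $\Omega_{t+1}$.

---

The Euclidean algorithm tracks individual workers only inside the span of a small *dictionary* of vectors. In the orthogonal complement it tracks $K$ groups. For $\mathcal A\subseteq[K]$, let $u_{\mathcal A}\in\mathbb R^K$ be the uniform probability vector on $\mathcal A$. For $Y\in\mathbb R^{d\times K}$, define the spread

$$\operatorname{spr}(Y,\mathcal A):=\max\{\|Yh\|_2:\ \operatorname{supp}h\subseteq\mathcal A,\ \mathbf 1^Th=0,\ \|h\|_2\le1\}.$$

To *eject* a group $J\in\mathcal A$ in round $t$ means to append $Y_t(u_{\mathcal A}-u_{\mathcal A\setminus\{J\}})$ to the dictionary and then delete $J$ from $\mathcal A$.

---

**Algorithm 2** Subspace primal-dual (Euclidean norm, $\alpha\le1/64$)

**Initialization:** Let $b=\lfloor\min\{m/K,1/(64\alpha)\}\rfloor$ and $\rho=7\Lambda V\sqrt{T/b}$. Draw $n=Kb$ workers without replacement. Each is a unit by itself. Arrange them in $K$ groups of size $b$. Set $\mathcal A=[K]$ and $Y_{-1}=0$, and start with an empty dictionary.

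**Round $t$:**

1. Let $P_t$ be the orthogonal projector onto the span of the dictionary. Let $\Omega_t$ consist of the workers whose groups are in $\mathcal A$. Run Screen$(P_t,\Omega_t)$ and (3).
2. Obtain $Y_t$ by adding $(I-P_t)\frac1b\sum_{i\in J}x_t^i$ to column $J$ of $Y_{t-1}$, for each group $J$.
3. Eject each group in $\mathcal A$ that contains a flagged worker.
4. While $\operatorname{spr}(Y_t,\mathcal A)>2\rho$, take a maximizer $h$, draw $J$ with probability $h_J^2$, and eject $J$.
5. With probability $K/T$, draw two distinct units $i,i'$ uniformly and append $x_t^i-x_t^{i'}$ to the dictionary.

---

An algorithm aborts if no report is central, if fewer than half of the units remain, or if the dictionary exceeds $3K$ vectors. The events constructed below exclude all three cases.

Algorithm 1 stores $O(Kd+k)$ numbers. Algorithm 2 represents each $B_t^i$ by its coordinates in the Gram–Schmidt basis of the dictionary, so it stores $O(K(d+m)+k)$ numbers.

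## III. Preliminaries and basic analysis

*Lemma 1 (Concentration):* Consider martingales that start at zero.

(i) [15, Theorem 3.5] In a 2-smooth space with constant $\kappa$, let the increments have norms at most $c_1,c_2,\dots$. With probability at least $1-2e^{-\Lambda}$, the martingale never exceeds $\kappa(2\Lambda\sum_tc_t^2)^{1/2}$ in norm.

(ii) [17, Corollary 1.3] Let a $d_1\times d_2$ matrix martingale $N_t$ have increments with $\|\Delta_t\|\le a$. Define its variation $v_t$ as the larger of $\|\sum_{\tau\le t}\mathbb E_{\tau-1}\Delta_\tau\Delta_\tau^T\|$ and $\|\sum_{\tau\le t}\mathbb E_{\tau-1}\Delta_\tau^T\Delta_\tau\|$. Then

$$\Pr(\exists t:\ \|N_t\|\ge x,\ v_t\le v)\le(d_1+d_2)\exp\big(-x^2/(2v+2ax/3)\big).$$

### A. The filters

Let $e_t:=\xi_t-\nabla_t$. We call the estimates *$\varepsilon$-accurate* if, for all $t<T$,

$$\|e_t\|_*\le\varepsilon,\qquad\Big|\sum_{\tau\le t}\langle e_\tau,w_\tau-w_0\rangle\Big|\le\varepsilon W\sqrt T,\qquad\Big\|\sum_{\tau\le t}e_\tau\Big\|_*\le\varepsilon\sqrt T. \tag{4}$$

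The next lemma restates the primal-dual analysis of [1] in the form that we need.

*Lemma 2:* Under Assumptions 1 and 2, condition (4) implies

$$\max\Big\{F(\bar w_T)-F(w^\star),\ \max_jg_j(\bar w_T)\Big\}\le\frac{C_0}T+\frac{10R\varepsilon}{\sqrt T},$$

where $C_0$ depends only on $R,G,L_g,\beta_F,\|\beta_g\|_2$, and $\|\lambda^\star\|_2$.

*Proof:* See Appendix A. ∎

A unit or group is *clean* if all its workers are honest, and *dirty* otherwise.

*Lemma 3 (Screening):* Let Assumption 3 hold, and let $n_{\rm b}<n/2$ units be dirty. Suppose that $P_t$ and $\Omega_t$ are determined before round $t$ and that $P_t$ is a contraction. Suppose also that the sets $\Omega_t$ decrease and that $\Omega_t$ contains no unit flagged before round $t$. With probability at least $1-12mTe^{-\Lambda}$:

(i) No clean unit is replaced or flagged, and every screened report is within $3\sigma$ of $\nabla_t$.

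(ii) As long as $|\Omega_t|\ge n/2$, the bounds (4) hold with $\varepsilon=\sigma(2/\sqrt n+24n_{\rm b}/n)$, provided that $e_\tau$ is replaced by $P_\tau e_\tau$ in the last bound.

*Proof:* See Appendix B. ∎

For Algorithm 2, it remains to control $(I-P_t)e_t$. Line 5 moves the directions of large variance into the dictionary. As a result, the noise matrix of the clean groups has a spectral norm that is nearly as small as the bound for a single column.

*Lemma 4 (Residual noise):* In Algorithm 2, let $T\ge m$, $K\ge256\Lambda$, and $n_{\rm b}\le K/32$. Form $N_t$ from the clean columns of $Y_t$ by subtracting $\sum_{\tau\le t}(I-P_\tau)\nabla_\tau$ from each. With probability at least $1-(3d+K)e^{-\Lambda}$, we have $\|N_t\|\le\rho$ for all $t$.

*Proof:* See Appendix C. ∎

The spectral test alone would not be enough. Dirty groups could take turns pushing in one direction and then get themselves ejected. The vector that is appended at each ejection prevents this.

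*Lemma 5 (Residual error):* Under the conditions of Lemma 4, the following holds on the events of Lemmas 3 and 4, except with probability $2e^{-\Lambda}$. Algorithm 2 does not abort, and for all $t$,

$$\Big\|\sum_{\tau\le t}(I-P_\tau)e_\tau\Big\|_2\le3\rho\sqrt{2/K}\,(2+\log_2K).$$

*Proof:* See Appendix D. ∎

### B. The attack

Fix $1\le K\le1/\alpha^2$, $T\ge m^2/K$, and a transparent master with $S\le Kd$ bits. Set

$$\mu^2=\frac{\alpha}{2000\,T\sqrt K},\qquad\theta=\frac{4\mu}\alpha,\qquad r=3m\mu\theta,\qquad\bar U=80\theta^2TK.$$

Since $1\le\sqrt K\le1/\alpha\le m$ and $T\ge m^2/K$, substitution gives

$$3m\mu\le\frac12,\quad r\le1,\quad mr\le\frac K{100},\quad Tr^2\le\frac{144}{2000^2},\quad T\mu^2\bar U=\frac{1280}{2000^2}. \tag{5}$$

Every report will be a fixed multiple of a sign vector, so the reports of a round form a matrix $X\in\{\pm1\}^{m\times d}$. Given the history $H_t=(M_0,\dots,M_t)$, let $M'$ be the next state when $X$ is *uniform*. Define the *attention* paid to entry $(i,\ell)$, and the *exposure* of that entry, by

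$$\gamma_t^{i,\ell}:=\mathbb E\big(\mathbb E[X_{i\ell}\mid M']\big)^2,\qquad U_t^{i,\ell}:=4\theta^2\sum_{\tau\le t}\big(\gamma_\tau^{i,\ell}+2r\big).$$

Both are functions of $H_t$. The Byzantine workers therefore know them before they report in round $t$.

For a fixed column $\ell$ and $\nu\in\mathbb R^m$, *input $\nu$* means that the entries of $X$ are independent, column $\ell$ has mean $\nu$, and all other columns have mean zero. We call $\nu$ *small* if $\|\nu\|_1\le3m\mu$ and $\|\nu\|_\infty\le\theta$. In that case $\|\nu\|_2^2\le r$.

*Lemma 6 (Exposure):* (i) Along every history, at most $d/10$ columns $\ell$ satisfy $\sum_iU_{T-1}^{i,\ell}>\bar U$.

(ii) Suppose that two small inputs differ only in entry $i$, by at most $\theta$. Given $H_t$, the $\chi^2$ divergence between the laws of $M_{t+1}$ that they induce is at most $U_t^{i,\ell}-U_{t-1}^{i,\ell}$.

*Proof:* See Appendix E. ∎

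Partition the workers into $\alpha m$ nonempty blocks of size at most $2/\alpha$. Independently in each block, corrupt nobody with probability $1/2$, and otherwise corrupt one uniformly chosen worker. Let $s_i$ indicate that worker $i$ is corrupted, and let $a_i:=\mathbb Es_i\ge\alpha/4$. For $\ell\in[d]$ and $\zeta\in\{\pm1\}$, the attack produces the input

$$\nu_t^i=\zeta\mu\Big(1-\frac{s_i}{a_i}\,\mathbf 1\{U_t^{i,\ell}\le1\}\Big). \tag{6}$$

Honest workers thus sample from one fixed distribution. The input is small because $\sum_is_i/a_i\le2m$.

For the analysis, we *truncate* this process: the input becomes zero from the first round in which $\sum_iU_t^{i,\ell}>\bar U$. Let $\mathbb P_{\ell,\zeta}$ be the joint law of $s$ and the history in the truncated process. The next lemma shows that the history says little about who is corrupted.

*Lemma 7 (Posterior):* Let $\pi_t^i:=\mathbb P_{\ell,\zeta}(s_i=1\mid H_t)$. For every $t\le T$,

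$$\mathbb E_{\ell,\zeta}\sum_i(1-\pi_t^i/a_i)^2\le60\,\bar U.$$

*Proof:* See Appendix F. ∎

## IV. Main results

*Theorem 8 (Lower bound):* Let $\|\cdot\|_*=\|\cdot\|_p$ with $p\ge2$, and let $\mathcal W$ be the primal unit ball. Let $1\le K\le1/\alpha^2$ and $T\ge m^2/K$. For every transparent master with at most $Kd$ bits, there are a linear loss with $\|\nabla f\|_*\le V$, a distribution, and an attack that satisfy Assumption 3 and force its output $\hat w$ to obey

$$F(\hat w)-\min_{\mathcal W}F\ \ge\ \frac{V\,d^{-1/p}}{90\sqrt T}\Big(\frac{\alpha^2}K\Big)^{1/4}$$

with probability at least $0.3$. In the $\ell_1$ geometry, $d^{-1/p}=1/e$.

*Proof:* Let $f(w;z)=-\frac V2d^{-1/p}\langle z,w\rangle$, where $z\in\{\pm1\}^d$ has independent coordinates. Coordinate $\ell$ has mean $\zeta\mu$, and the others have mean zero. Then $\|\nabla f-\nabla F\|_p\le V$. If $\zeta\hat w_\ell\le0$, the optimality gap is at least $\frac V2d^{-1/p}\mu$, which exceeds the stated bound.

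We use the attack (6). Let $\mathbb P_0$ be the law of the history under uniform reports. We first show that the law of the history under $\mathbb P_{\ell,\zeta}$ is close to $\mathbb P_0$.

Consider a round before truncation. Given $H_t$, the density of $X$ with respect to the uniform law is the posterior mean of $\prod_i(1+\nu_t^iX_{i\ell})$. Expand it in the orthonormal basis of monomials. The linear coefficients are

$$\bar\nu_t^i=\zeta\mu\big(1-(\pi_t^i/a_i)\mathbf 1\{U_t^{i,\ell}\le1\}\big).$$

By Jensen's inequality, the terms of higher degree have squared norm at most $e^r-1-r\le r^2$. The $\chi^2$ divergence of $X$ from the uniform law is therefore at most $\|\bar\nu_t\|_2^2+r^2$. Before truncation, at most $\bar U$ workers have exposure above one, so

$$\|\bar\nu_t\|_2^2\le\mu^2\Big(\bar U+\sum_i(1-\pi_t^i/a_i)^2\Big).$$

Rounds after truncation contribute no divergence. The chain rule, data processing, the inequality $\mathrm{KL}\le\chi^2$, Lemma 7, and (5) give, for the laws of the history,

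$$\mathrm{KL}(\mathbb P_{\ell,\zeta}\,\|\,\mathbb P_0)\le61\,T\mu^2\bar U+Tr^2\le0.02.$$

By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $\mathcal E_\ell:=\{\sum_iU_{T-1}^{i,\ell}\le\bar U\}$. The actual and truncated processes assign the same probability to each history in $\mathcal E_\ell$. Hence, under the actual attack,

$$\Pr(\zeta\hat w_\ell\le0)\ge\mathbb P_0\big(\{\zeta\hat w_\ell\le0\}\cap\mathcal E_\ell\big)-0.1.$$

Now average over uniform $\ell$ and $\zeta$. By Lemma 6 (i), the right-hand side has average at least $0.5-0.1-0.1$. Some fixed choice of $(\ell,\zeta,s)$ therefore gives probability at least $0.3$. ∎

We call an integer $K$ *admissible* if $256\Lambda/(1-2\alpha)^2\le K\le m$ or if $K=m$.

*Theorem 9 (General norms):* Let Assumptions 1–3 hold, let the dual norm be 2-smooth with constant $\kappa$, and let $K$ be admissible. Run Algorithm 1 with

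$$\varepsilon=C\kappa V\Lambda\Big(\frac1{\sqrt m}+\alpha+\Big(\frac{\alpha^2}K\Big)^{1/4}\Big).$$

It stores $O(Kd+k)$ numbers. With probability at least $1-\delta$, the optimality gap and all constraint violations are at most $C_0/T+10R\varepsilon/\sqrt T$.

*Proof:* The fraction of dirty blocks is at most $\alpha$ if $b=1$, and at most $2\alpha b\le2/\sqrt K$ otherwise. By Hoeffding's inequality for sampling without replacement [18], except with probability $e^{-\Lambda}$,

$$n_{\rm b}/K\le\max\{\alpha,2/\sqrt K\}+\sqrt{\Lambda/(2K)}.$$

The right-hand side is below $1/2$ for admissible $K<m$. If $K=m$, then $n_{\rm b}/K\le\alpha<1/2$ directly.

Apply Lemma 3 with $n=K$, $b_0=b$, and $P_t=I$. Clean units are never removed, so (4) holds with accuracy $C\kappa V\Lambda(1/\sqrt{Kb}+\alpha)$. Finally, $Kb\ge\frac12\min\{m,\sqrt K/\alpha\}$, and Lemma 2 completes the proof. ∎

*Theorem 10 (Euclidean norm):* Let Assumptions 1–3 hold in the Euclidean norm, let $T\ge m$, and let $K$ be admissible. A transparent master that stores $O(K(d+m)+k)$ numbers achieves the guarantee of Theorem 9 with

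$$\varepsilon=CV\Lambda^2\Big(\frac1{\sqrt m}+\alpha+\Big(\frac\alpha K\Big)^{1/2}\Big).$$

*Proof:* If $\alpha>1/64$ or $K=m$, then $(\alpha^2/K)^{1/4}\le8\alpha+1/\sqrt m$, and Theorem 9 suffices.

Otherwise, run Algorithm 2. Bernstein's inequality, which also holds without replacement [18], gives

$$n_{\rm b}\le\tfrac32\alpha n+2\Lambda\le K/32$$

except with probability $e^{-\Lambda}$. Lemma 3 with $b_0=1$ gives the first two bounds in (4) and controls $\sum_\tau P_\tau e_\tau$. Lemma 5 bounds the remaining sum by $C\Lambda^2V\sqrt{T/n}$. Thus (4) holds with accuracy $CV\Lambda^2(1/\sqrt n+\alpha)$, where $n\ge\frac12\min\{m,K/(64\alpha)\}$. The failure probabilities sum to at most $20mdTe^{-\Lambda}=\delta$, and Lemma 2 applies. ∎

We now compare the bounds in bits, on one class of problems. Recall that $K^\star=\min\{\alpha m,1/\alpha\}$.

*Corollary 11 (Memory needed for the full rate):* Let $\alpha\le1/4$, $T\ge m^2$, and $d\ge\max\{m,8\}$. Consider linear losses with $\|\nabla f\|_*\le V$ on the unit ball, under Assumption 3 and without further constraints. The goal is an optimality gap of at most $HV(1/\sqrt m+\alpha)/\sqrt T$ with probability at least $3/4$.

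(i) In the $\ell_1$ geometry, every transparent master that meets the goal satisfies

$$\max\{S,d\}\ge K^{\star2}d/(500H)^4.$$

Conversely, $\tilde O(K^{\star2}d)$ bits suffice for some polylogarithmic $H$.

(ii) In Euclidean space, $\tilde O(K^\star d)$ bits suffice for some polylogarithmic $H$.

*Proof:* Let $K=\max\{1,S/d\}$. If $K\le1/\alpha^2$, Theorem 8 gives

$$(\alpha^2/K)^{1/4}\le180eH\max\{1/\sqrt m,\alpha\},$$

which rearranges to the lower bound. If $K>1/\alpha^2$, then $K>K^{\star2}$, and the bound holds under the normalization $H\ge1$, which we adopt.

For the upper bounds, use Theorem 9 with the least admissible $K\ge K^{\star2}$, and Theorem 10 with the least admissible $K\ge K^\star$. Appendix G shows that $O(\Lambda)$ bits per number suffice. ∎

*Remark 1:* The fourth root has a simple source. Byzantine workers cancel a signal of size $\mu$ by shifting their own means by about $\mu/\alpha$. With $K$ bits per coordinate, the master can force about $TK\mu^2/\alpha^2$ workers to behave honestly. These workers reveal the signal only if their number exceeds $1/(T\mu^2)$. Equating the two counts gives $\mu\asymp(\alpha^2/K)^{1/4}/\sqrt T$.

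*Remark 2:* The proof of Theorem 8 allows each transition to depend on all of $H_t$. The bound therefore holds even if the master never erases anything and writes $Kd$ new bits in every round.

## V. Conclusion

In the $\ell_1$ geometry, a transparent master needs $\tilde\Theta(\min\{\alpha m,1/\alpha\}^2)$ vectors to retain the rate of Byzantine primal-dual learning. At $\alpha=1/\sqrt m$, this is one vector per worker. In high-dimensional Euclidean space, the square root of this number suffices. We have not shown that the Euclidean bound is optimal, and our bounds do not match for $\ell_p$ with fixed $p$. The lower bound also does not cover masters with secret memory or honest workers that keep state.

## Appendix

### A. Proof of Lemma 2

The deterministic inequality [1, Lemma 4], applied to a single worker with report $\xi_t$, states that

$$\begin{aligned}\tfrac12\big(\|q_{t+2}\|_2^2-\|q_{t+1}\|_2^2\big)+F(w_{t+1})-F(w^\star)\le{}&\langle e_t,w^\star-w_t\rangle+\frac{\|e_t\|_*^2}{2(\eta_t-\iota_t)}\\&+\eta_t\big(D(w^\star,w_t)-D(w^\star,w_{t+1})\big)\\&+\tfrac12\big(\|g(w_{t+1})\|_2^2-\|g(w_t)\|_2^2\big).\end{aligned}$$

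Let $\bar q=\max_{t\le T+1}\|q_t\|_2$, and sum over the first $t$ rounds. Since $\eta_t$ is nondecreasing, the Bregman terms contribute at most $\eta_{t-1}R^2$. Using (4), $W\le\sqrt2R$, and $\|q_1\|_2\le\|g(w_0)\|_2$, we obtain

$$\tfrac12\|q_{t+1}\|_2^2+\sum_{\tau=1}^t\big(F(w_\tau)-F(w^\star)\big)\le E+C_1\bar q,\qquad0\le t\le T, \tag{7}$$

where $C_1=R^2\|\beta_g\|_2$ and $E=5\varepsilon R\sqrt T+R^2(L_g^2+\beta_F+G\|\beta_g\|_2)+G^2/2$.

The dual update gives $q_{j,t+1}\ge\sum_{\tau=1}^tg_j(w_\tau)$. By Assumption 2, the sum in (7) is then at least $-\|\lambda^\star\|_2\bar q$. Maximizing over $t$ and solving the resulting quadratic inequality yields

$$\bar q\le2(C_1+\|\lambda^\star\|_2)+\sqrt{2E}.$$

By convexity, $g_j(\bar w_T)\le\bar q/T$ and $F(\bar w_T)-F(w^\star)\le(E+C_1\bar q)/T$. The claim follows from $x\sqrt{2E}\le E+x^2/2$ with $x=1$ and $x=C_1$.

### B. Proof of Lemma 3

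Reveal the honest samples of each round one at a time, and apply Lemma 1 (i). For every clean unit and every $t$, this bounds

$$\|x_t^i-\nabla_t\|_*,\qquad\frac1{W\sqrt T}\Big|\sum_{\tau\le t}\langle x_\tau^i-\nabla_\tau,w_\tau-w_0\rangle\Big|,\qquad\frac1{\sqrt T}\Big\|\sum_{\tau\le t}P_\tau(x_\tau^i-\nabla_\tau)\Big\|_* \tag{8}$$

by $\sigma$, where the reports are taken before replacement. Apply the same lemma to the sum over the clean units of $\Omega_\tau$, with the predictable weights $\min\{1/|\Omega_\tau|,2/n\}$. This bounds the three analogous quantities by $2\sigma/\sqrt n$. The total failure probability is at most $2(n+1)(T+2)e^{-\Lambda}\le12mTe^{-\Lambda}$.

Clean units form a majority. Each clean entry is therefore central, and each central entry is within the stated distance of a clean one. This proves (i). It also shows that the last two quantities in (8) are at most $3\sigma$ for a unit that is not flagged in round $t$. Allowing for one more round, they are at most $6\sigma$ for every $i\in\Omega_t$.

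The weights $1/|\Omega_\tau|$ are nondecreasing and at most $2/n$. By summation by parts, each dirty unit contributes at most $2\cdot(2/n)\cdot6\sigma$ to each normalized sum. It contributes at most $6\sigma/n$ to $\|e_t\|_*$. Adding the clean and dirty contributions proves (ii).

### C. Proof of Lemma 4

Let $\Sigma_t$ be the conditional covariance of $(I-P_t)\nabla f(w_t;z)$ at the start of round $t$. Set $y_t=(I-P_t)(x_t^i-x_t^{i'})$ if the coins of line 5 select two honest workers, and $y_t=0$ otherwise. Honest reports are never replaced, because $V\le\sigma$.

The vectors $y_t$ are mutually orthogonal and have length at most $2V$. Thus the matrices $Q_t:=y_ty_t^T/(4V^2)$ satisfy $\sum_tQ_t\preceq I$. A selected pair is honest with probability at least $1/2$, so

$$\Gamma_t:=\sum_{\tau\le t}\mathbb E_{\tau-1}Q_\tau\succeq\frac K{4V^2T}\sum_{\tau\le t}\Sigma_\tau.$$

The martingale $\Gamma_t-\sum_{\tau\le t}Q_\tau$ has increments of norm at most one and variation at most $\|\Gamma_t\|$. When $\|\Gamma_t\|$ first exceeds $5\Lambda$, this martingale has norm at least $4\Lambda$ and variation at most $6\Lambda$. By Lemma 1 (ii), this happens with probability at most $2de^{-\Lambda}$. Otherwise,

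$$\Big\|\sum_\tau\Sigma_\tau\Big\|\le20\Lambda V^2T/K.$$

Next, $N_t$ is a matrix martingale with one increment, of norm at most $V/b$, for each sample in a clean group. Its two variation matrices have norms at most $(K/b)\|\sum_\tau\Sigma_\tau\|$ and $V^2T/b$. Apply Lemma 1 (ii) with $v=20\Lambda V^2T/b$, $a=V/b$, and $x=\rho$. The additional failure probability is at most $(d+K)e^{-\Lambda}$.

### D. Proof of Lemma 5

*Few groups are ejected.* Line 3 ejects only dirty groups. Consider a draw in line 4 that is preceded by fewer than $K/4$ draws in total. The set $\mathcal C$ of clean groups in $\mathcal A$ then has size at least $K/2$.

Let $\varsigma>2\rho$ be the spread, and let $v=Y_th/\varsigma$. By maximality, $\varsigma h$ is the restriction of $Y_t^Tv$ to $\mathcal A$, minus its mean on $\mathcal A$. Let $\bar h$ be the mean of $h$ on $\mathcal C$. Lemma 4 gives

$$\sum_{J\in\mathcal C}(h_J-\bar h)^2\le\rho^2/\varsigma^2\le\tfrac14.$$

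Since $\mathbf 1^Th=0$, the Cauchy–Schwarz inequality gives

$$|\mathcal C|\,\bar h^2=\frac1{|\mathcal C|}\Big(\sum_{J\in\mathcal A\setminus\mathcal C}h_J\Big)^2\le\frac{n_{\rm b}}{|\mathcal C|}\le\tfrac14.$$

As long as the conclusions of Lemmas 3 and 4 have held, each such draw therefore selects a dirty group with conditional probability at least $1/2$.

There are at most $K/32$ dirty groups. By Azuma's inequality, the probability of reaching $\lceil K/4\rceil$ such draws is at most $e^{-K/32}\le e^{-\Lambda}$. Otherwise, at least $K/2$ clean groups remain throughout. Line 5 appends more than $2K$ vectors with probability at most $e^{-K/3}\le e^{-\Lambda}$. Outside these two events, the algorithm does not abort.

*The spread is at most $3\rho$ at every ejection.* It is at most $2\rho$ at the end of each round, and it cannot increase when $\mathcal A$ shrinks. By Lemma 3 (i), line 2 increases it by at most $3\sigma\sqrt K$. This is at most $\rho$ because $T\ge Kb$.

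*Decomposition of the error.* Number the ejections up to the end of round $t$ by $c=1,\dots,N$, and let $t_c$ be their rounds. Let $u_c$ be the uniform vector on $\mathcal A$ after ejection $c$, with $u_0=u_{[K]}$, and put $h_c=u_{c-1}-u_c$. We have $\langle u_a,u_c\rangle=\|u_a\|_2^2$ for $a\le c$. The vectors $h_c$ are therefore orthogonal, and $\sum_c\|h_c\|_2^2\le\|u_N\|_2^2\le2/K$. Summation by parts gives

$$\sum_{\tau\le t}(I-P_\tau)\xi_\tau=Y_tu_N+\sum_{c=1}^NY_{t_c}h_c. \tag{9}$$

Let $\mathcal C$ be the set of clean groups that remain after round $t$. The vector $u_N-u_{\mathcal C}$ has sum zero and length at most $\sqrt{2/K}$, so $\|Y_t(u_N-u_{\mathcal C})\|_2\le2\rho\sqrt{2/K}$. By Lemma 4, $Y_tu_{\mathcal C}$ is within $\rho\sqrt{2/K}$ of $\sum_{\tau\le t}(I-P_\tau)\nabla_\tau$. The first term in (9) thus contributes an error of at most $3\rho\sqrt{2/K}$.

For the second term, let $\mathcal V_c$ be the span of the dictionary just after ejection $c$, with $\mathcal V_0=\{0\}$. Let $\Pi_c$ project onto $\mathcal V_c\cap\mathcal V_{c-1}^\perp$. By construction, $Y_{t_c}h_c\in\mathcal V_c$, so

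$$\sum_cY_{t_c}h_c=\sum_{a\le c}\Pi_aY_{t_c}h_c.$$

All increments of $Y$ after round $t_a$ are orthogonal to $\mathcal V_a$. Hence $\Pi_aY_{t_c}$ is the same for all $c\ge a$.

We use the dyadic decomposition from the Rademacher–Menshov inequality. Split the pairs $a\le c$ into the diagonal and $\lceil\log_2N\rceil$ further families. Each further family consists of the rectangles $I_1\times I_2$, where $I_1$ and $I_2$ are the left and right halves of a dyadic interval of one fixed length, intersected with $[N]$. Regard the diagonal as a family of rectangles $\{c\}\times\{c\}$. With $c_0=\min I_2$, a nonempty rectangle contributes

$$\Big(\sum_{a\in I_1}\Pi_a\Big)Y_{t_{c_0}}\sum_{c\in I_2}h_c.$$

The vector $\sum_{c\in I_2}h_c$ has sum zero and is supported on the set $\mathcal A$ just before ejection $c_0$. The contribution therefore has length at most $3\rho(\sum_{c\in I_2}\|h_c\|_2^2)^{1/2}$.

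Within one family, the contributions are orthogonal and the sets $I_2$ are disjoint. Each family thus contributes at most $3\rho\sqrt{2/K}$. Since $N\le K/2$, there are at most $1+\log_2K$ families, which proves the lemma.

### E. Proof of Lemma 6

All expectations in this proof refer to uniform $X$, with $H_t$ fixed.

(i) By Pinsker's inequality, $\gamma_t^{i,\ell}\le2I(X_{i\ell};M')$. The entries of $X$ are independent, so

$$\sum_{i,\ell}\gamma_t^{i,\ell}\le2I(X;M')\le2S\log2.$$

With (5), this gives

$$\sum_{i,\ell}U_{T-1}^{i,\ell}\le4\theta^2T(2Kd\log2+2mdr)\le8\theta^2TKd=d\,\bar U/10.$$

The claim follows by counting columns.

(ii) Under a small input $\nu$, the density of $X$ is $L_\nu=\prod_i(1+\nu_iX_{i\ell})\ge1-\|\nu\|_1\ge1/2$. The next state has density $\mathbb E[L_\nu\mid M']$ relative to the law of $M'$. Let $L_{-i}$ be the product without factor $i$. The densities of $X$ under the two inputs differ by a multiple of $X_{i\ell}L_{-i}$, with coefficient at most $\theta$ in absolute value. The divergence is thus at most

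$$2\theta^2\,\mathbb E\big(\mathbb E[X_{i\ell}L_{-i}\mid M']\big)^2\le4\theta^2\big(\gamma_t^{i,\ell}+\mathbb E(L_{-i}-1)^2\big).$$

Finally, $\mathbb E(L_{-i}-1)^2\le e^r-1\le2r$.

### F. Proof of Lemma 7

Let $\hat U^i$ be the exposure of entry $(i,\ell)$ accumulated in the rounds before truncation. Then $\sum_i\hat U^i\le\bar U$ along every history.

Fix a block $\mathcal B$, and condition on the corruptions outside it. Let $\mathbb Q$ be the law of the truncated history when nobody in $\mathcal B$ is corrupted. For $i\in\mathcal B$, let $Z_t^i$ be the likelihood ratio of $H_t$ when $i$ is corrupted, relative to $\mathbb Q$.

Given the history, the two inputs differ only in entry $i$. They agree after truncation and whenever $U_t^{i,\ell}>1$. Let $\chi_t$ be the conditional $\chi^2$ divergence in round $t$. Lemma 6 (ii) shows that, along every history,

$$\Xi:=\sum_{t<T}\chi_t\le\min\{1,\hat U^i\}.$$

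The process $Z_t^i$ is a $\mathbb Q$-martingale, and $x^2\le2(1+(x-1)^2)$ for all $x$. Hence

$$\mathbb E_{\mathbb Q}\big[1+(Z_{t+1}^i-1)^2\mid H_t\big]=1+(Z_t^i-1)^2+(Z_t^i)^2\chi_t\le e^{2\chi_t}\big(1+(Z_t^i-1)^2\big).$$

It follows that $\mathbb E_{\mathbb Q}[e^{-2\Xi}(1+(Z_T^i-1)^2)]\le1$. Since $\Xi\le1$,

$$\mathbb E_{\mathbb Q}(Z_T^i-1)^2\le e^2\,\mathbb E_{\mathbb Q}\big(1-e^{-2\Xi}\big)\le15\,\mathbb E_{\mathbb Q}\hat U^i. \tag{10}$$

This is the step that requires exposed workers to stop lying.

Now average over the corruption inside $\mathcal B$. The resulting law $\bar{\mathbb Q}$ has density

$$\bar Z=1+\frac1{2|\mathcal B|}\sum_{i\in\mathcal B}(Z_T^i-1)\ge\frac12$$

with respect to $\mathbb Q$. Under this law, the posterior probability of $s_i=1$ is $a_iZ_T^i/\bar Z$. Expanding the squares shows that $\sum_{i\in\mathcal B}(Z_T^i-\bar Z)^2\le\sum_{i\in\mathcal B}(Z_T^i-1)^2$. Using $\bar Z\ge1/2$ twice, together with (10), we obtain

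$$\mathbb E_{\bar{\mathbb Q}}\sum_{i\in\mathcal B}\Big(1-\frac{Z_T^i}{\bar Z}\Big)^2\le2\,\mathbb E_{\mathbb Q}\sum_{i\in\mathcal B}(Z_T^i-1)^2\le30\,\mathbb E_{\mathbb Q}\sum_{i\in\mathcal B}\hat U^i\le60\,\mathbb E_{\bar{\mathbb Q}}\sum_{i\in\mathcal B}\hat U^i.$$

Averaging over the corruptions outside $\mathcal B$ turns $\mathbb E_{\bar{\mathbb Q}}$ into $\mathbb E_{\ell,\zeta}$. The ratio $\pi_t^i/a_i$ is the conditional expectation of $Z_T^i/\bar Z$ given $H_t$, so Jensen's inequality gives

$$\mathbb E_{\ell,\zeta}\sum_{i\in\mathcal B}(1-\pi_t^i/a_i)^2\le60\,\mathbb E_{\ell,\zeta}\sum_{i\in\mathcal B}\hat U^i.$$

Summing over the blocks completes the proof.

### G. Finite precision in Corollary 11

For linear losses, the master can broadcast $w_0$ in every round and omit (3). It stores $\sum_t\xi_t$ and outputs a minimizer of $\langle\sum_t\xi_t,w\rangle$ over $\mathcal W$. By (4), the optimality gap is at most $W\varepsilon/\sqrt T$.

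Round every stored number to a multiple of $V/(mdT)^4$, and let $P_t$ be the exact projector onto the span of the rounded dictionary. By Lemma 3 (i), all stored numbers have magnitude $O(T(V+\sigma))$, so each takes $O(\Lambda)$ bits. The master aborts on overflow.

Let $\varrho=V/(mT)^2$. Rounding has two effects.

First, each stored running sum is within $\varrho$ of the exact sum formed with the same projectors. Doubling $\rho$ and the thresholds for $A_t^i$ and $B_t^i$ absorbs this error in all tests.

Second, each dictionary entry is within $\varrho$ of the vector that it represents. In Appendix C, the vectors $y_t$ are then within $\varrho$ of mutually orthogonal vectors, so $\|\sum_tQ_t\|\le2$. In Appendix D, $Y_{t_c}h_c$ is within $\varrho$ of $\mathcal V_c$, which adds at most $K\varrho$ to the bound on (9).

The same estimates therefore hold with larger absolute constants in $\rho$ and $\varepsilon$.
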